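\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\1{\mathbf{1}}
\def\kl{\mathrm{kl}}
\def\Bin{\mathrm{Bin}}
\def\Regret{\mathrm{Regret}}
\def\Overhead{\mathrm{Overhead}}
\def\Lapses{\mathrm{Lapses}}
\title{The Price of Consistency with Thompson Sampling\\ in Non-Stationary Bernoulli Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Agents designed for non-stationary bandits usually pay for their adaptivity when the bandit turns out to be stationary. Liu, Kuang, and Van Roy proposed that they should not: a variant of Thompson sampling (TS) should earn what TS earns in every stationary bandit. We determine what this requirement costs, up to an arbitrarily small slack, in bandits with finitely many actions and binary rewards. For every $\epsilon>0$, we construct an agent whose expected \emph{cumulative} reward is at least that of TS minus $\epsilon$, in every stationary bandit and at every horizon. The same agent attains the Bayes-optimal long-run average reward in every bandit whose law is invariant under time shifts, without knowing that law. In an arbitrary bandit, it trails a given periodically restarted policy by a given margin in only $O(\log^* T)$ of the $\log_2 T$ doubling epochs, in expectation. No agent that stays within a constant of TS can improve on this order. We also identify a threshold. No agent that attains the Lai--Robbins constant has sublinear dynamic regret in every bandit with sublinear variation, but an agent that exceeds the regret of TS by at most $\epsilon\ln T$ does.
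\end{abstract}

\section{Introduction}
Most agents for non-stationary bandits are obtained by making a stationary algorithm forget, through discounting, sliding windows, or restarts. Forgetting is wasteful when nothing changes. Liu, Kuang, and Van Roy \cite{lkv} defined stationarity in terms of an agent's experience and used their definition to rule out this waste. They call a variant of TS \cite{thompson} \emph{consistent} with TS if it earns the same expected reward in every stationary bandit and at every horizon, and they observe that popular variants fail this test. Predictive sampling \cite{ps} reduces to TS when rewards are exchangeable, but it is given the law of the bandit and so knows in advance whether the bandit is stationary. Can an agent that does not know this match TS in stationary bandits and still adapt in the others?

Existing lower bounds suggest that it cannot. An agent with regret $r(T)$ in a stationary bandit has regret of order at least $T/r(T)$ in some bandit with two changes \cite{gm}. Logarithmic stationary regret precludes strong high-probability adversarial guarantees \cite{ac}, and asymptotically optimal algorithms are fragile under misspecification \cite{fg}. However, these results do not say how often \emph{one} bandit can defeat a well-designed agent.

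Existing upper bounds do not settle the question either. Agents with minimax guarantees for changing means \cite{bgz,ago,sk} or for restless Markov bandits \cite{oram} are not designed to match TS. Best-of-both-worlds agents \cite{bs,zs} compete with fixed actions, and their stationary guarantees lose a multiplicative factor. Closest in aim is \cite{gwa}, which uses an e-process to decide when TS may depart from its stationary behavior. We know of no earlier agent that stays within a constant of TS at all horizons and is also asymptotically optimal in the modulated Bernoulli bandits of \cite{lkv}.

We answer the question for binary rewards. Some sacrifice is unavoidable. For every agent consistent with TS, there is a bandit with very few changes in which the agent fails badly in $\Omega(\log^* T)$ doubling epochs in expectation (Theorem~\ref{thm:lower}). Here $\log^*T$ is the number of times $\log_2$ must be applied to $T$ to obtain a number at most one.

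Almost nothing more need be sacrificed. We construct an agent that loses at most $\epsilon$ to TS in total, uniformly over stationary bandits and horizons, and fails in only $O(\log^*T)$ epochs in expectation in any bandit (Theorem~\ref{thm:main}). If the law of the bandit is invariant under time shifts, this agent attains the Bayes-optimal long-run average reward (Theorem~\ref{thm:homog}). Allowing a loss of $\epsilon\ln T$ makes the expected number of failures finite in every bandit (Theorem~\ref{thm:log}). The conflict between the two goals therefore arises exactly at the Lai--Robbins constant \cite{lr}.

Two ideas drive the construction. First, the agent must look for non-stationarity forever, yet may spend only $\epsilon$ doing so. It \emph{borrows} the exploration that TS would have performed later, by storing the rewards it sees while testing and handing them to TS on request. Second, a detected failure is so unlikely under stationarity that the agent can afford to stay vigilant for exponentially many further epochs. Successive periods of failure are thus spaced like a tower of exponentials.

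Feeding stored rewards to a base algorithm is a device from \cite{jgs,replay}. Our tests are cumulative-sum tests \cite{page} started at random times, in the spirit of \cite{ac,ago}. The main new estimate shows that TS repays the borrowed exploration quickly, uniformly over gaps and horizons (Lemma~\ref{lem:return}).

\section{Desired Properties of Agent Design}
Fix $K\ge2$ actions. A \emph{bandit} is an arbitrary stochastic process $\{R_t\}_{t\in\mathbb N}$ with values in $\{0,1\}^K$. Deterministic reward sequences are included. At timestep $t\in\mathbb N_0$, an agent selects $A_t$ and observes only $R_{t+1,A_t}$. A \emph{policy} selects actions using past observations and private randomness. It is told neither the law of the bandit nor the horizon.

\subsection{Performance in Stationary Bandits}
A bandit is \emph{stationary} if the law of $(R_{t_1,a_1},\dots,R_{t_m,a_m})$ does not depend on the choice of distinct timesteps $t_1,\dots,t_m$. For $\theta\in[0,1]^K$, the \emph{i.i.d.\ bandit} $\theta$ has independent rewards $R_{t,a}\sim\mathrm{Bernoulli}(\theta_a)$. By \cite[Theorem 3]{lkv} and de Finetti's theorem, a stationary bandit offers the same experience as a mixture of i.i.d.\ bandits. We write $\theta^*=\max_a\theta_a$, $\Delta_a=\theta^*-\theta_a$, and
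\[
\Regret_\theta(T;\pi)=\sum_{t=0}^{T-1}\E_\theta[\Delta_{A_t}].
\]
Throughout, TS uses independent uniform priors. At each timestep it draws one sample from each action's Beta posterior and selects the action with the largest sample.

\begin{definition}[\bf Overhead]
The overhead of a policy $\pi$ at horizon $T$ is
\[
\Overhead(T;\pi)=\sup_{\theta\in[0,1]^K}\big\{\Regret_\theta(T;\pi)-\Regret_\theta(T;\mathrm{TS})\big\}.
\]
\end{definition}

The overhead is the most that $\pi$ loses to TS in any stationary bandit. A policy that is consistent with TS in the sense of \cite[Definition 8]{lkv} has zero overhead at every horizon. Unlike consistency, overhead does not penalize a policy for outperforming TS.

Let $\kl$ denote the Bernoulli relative entropy. We call $\pi$ \emph{Lai--Robbins optimal} if, for every $\theta\in(0,1)^K$ with a unique best action,
\[
\limsup_{T\to\infty}\frac{\Regret_\theta(T;\pi)}{\ln T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\kl(\theta_a,\theta^*)}.
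\]
TS has this property \cite{kkm,ag}, and hence so does every policy with bounded overhead.

\subsection{Performance in Non-Stationary Bandits}
To avoid relying on a latent sequence of reward distributions, we compare an agent with other policies.

\begin{definition}[\bf Block Policy]
A block policy $\gamma$ is a deterministic policy for $\ell$ timesteps, where $\ell$ is a power of two, that is restarted at every multiple of $\ell$. We write $A^\gamma_t$ for its action at timestep $t$.
\end{definition}

\begin{definition}[\bf Lapse]
Epoch $j\in\mathbb N_0$ consists of the timesteps $2^j,\dots,2^{j+1}-1$. For a block policy $\gamma$ and $\delta\in(0,1)$, epoch $j$ is a $(\gamma,\delta)$-lapse if
\[
\max_{2^j\le u<2^{j+1}}\ \sum_{t=2^j}^{u}\big(R_{t+1,A_t^\gamma}-R_{t+1,A_t}\big)>\delta\,2^j .
\]
We let $\Lapses(T;\gamma,\delta)$ count the $(\gamma,\delta)$-lapses $j$ with $2^{j+1}\le T$.
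\end{definition}

If there are only finitely many $(\gamma,\delta)$-lapses for every $\delta$, then summing over epochs gives
\begin{equation}\label{eq:noregret}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\big(R_{t+1,A_t^\gamma}-R_{t+1,A_t}\big)\le0 .
\end{equation}

Block policies capture the familiar benchmarks. Those with $\ell=1$ are the fixed actions, for which \eqref{eq:noregret} is Hannan consistency. Longer ones approach the dynamic benchmark when the means vary slowly, and the optimal agent when the law of the bandit does not change with time.

When rewards are independent given mean vectors $\{\theta_t\}_{t\in\mathbb N}$, the \emph{dynamic regret} over a set of timesteps is the sum of $\E[\max_a\theta_{t+1,a}-\theta_{t+1,A_t}]$ over that set.

\section{Consistent Agents Must Lapse}
We first show that the difficulty observed in \cite{lkv} cannot be removed entirely by a better design.

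\begin{theorem}[\bf Lapses Are Unavoidable]\label{thm:lower}
Let $\pi$ be Lai--Robbins optimal. There exist $c>0$ and a bandit with independent rewards, whose mean vector is deterministic and changes $O(\log^*T)$ times in the first $T$ timesteps, such that the following hold.
\begin{enumerate}[(i)]
\item For infinitely many $T$, the dynamic regret over the first $T$ timesteps is at least $cT$, and with probability at least $c$ action $2$ earns at least $T/11$ more than the agent over those timesteps.
\item If moreover $\sup_T\Overhead(T;\pi)<\infty$, then $\E[\Lapses(T;\gamma,1/4)]\ge c\log^*T$ for all large $T$, where $\gamma$ always selects action $2$.
\end{enumerate}
\end{theorem}

One bandit serves for all horizons. Because its means are deterministic, an agent that knows its law attains the dynamic benchmark, so the regret is not an artifact of an unattainable benchmark. Both parts apply to every policy that is consistent with TS.

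\section{An Agent with Arbitrarily Small Overhead}
\subsection{Our Agent}
The agent has two parameters, a small $\rho\in(0,1)$ and a large integer $j_0$. Fix a list $\gamma_1,\gamma_2,\dots$ that begins with the $K$ fixed actions, contains each block policy infinitely often, and has block lengths $\ell_k\le k$.

\paragraph{Base steps} The agent keeps one simulated copy of TS and, for each action, a queue of stored rewards. In a \emph{base step}, it asks the copy for an action. If that action's queue is nonempty, the agent removes the oldest stored reward, gives it to the copy, and asks again. Otherwise, it executes the action and gives the resulting reward to the copy. All timesteps before epoch $j_0$ are base steps.

\paragraph{Windows} Epoch $j\ge j_0$ is divided into $M$ \emph{windows} of length $n=2^j/M$, where $M$ is the power of two in $[j^3,2j^3)$. Each window is divided into \emph{cells} whose length is the power of two in $[j,2j)$. The first window consists of base steps. Let $\mu_j$ be its average reward. The agent then sets an \emph{intensity} $\lambda_j\in[0,\infty]$, specified in \eqref{eq:intensity}.

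\paragraph{Monitors} There are $j$ monitors, all initially asleep. After the first window, the agent makes the following draws independently for each later window. It assigns distinct cells to the monitors uniformly at random, and selects for monitor $k$ a uniformly random block of $\gamma_k$ within its cell. It also tosses for monitor $k$ an independent coin with heads probability $\min\{1,2^{-k}\lambda_j/M\}$.

A sleeping monitor whose coin shows heads wakes at the start of that window with score zero. In each window, each awake monitor $k$ makes a \emph{probe}. The agent follows $\gamma_k$ on the selected block, stores the rewards in the queues, and adds $X-\mu_j-1/k$ to the score, where $X$ is the average reward in the block. A monitor with a negative score goes back to sleep. All other timesteps are base steps.

\paragraph{Alarms} At the end of a window, the agent raises an \emph{alarm} if some score is at least $j^2$, or if its average reward in the window is below $\mu_j-1/j$. Base steps and probes then stop for the rest of the epoch. In each remaining window, the agent runs a fresh copy of Exp3.P \cite{acfs} with confidence parameter $4^{-j}$, whose rounds are the cells and whose arms are $\gamma_1,\dots,\gamma_j$. These rewards are not stored.

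\paragraph{Vigilance} Epoch $j$ is \emph{vigilant} if an alarm was raised in some epoch $i$ with $i<j\le2^{i/10}$, and is \emph{ordinary} otherwise. We set
\begin{equation}\label{eq:intensity}
\lambda_j=\begin{cases}\rho(1-\mu_j)^8&\text{if epoch $j$ is ordinary},\\ \infty&\text{if epoch $j$ is vigilant}.\end{cases}
\end{equation}
If a vigilant epoch ends without an alarm, each monitor has made $M-1$ probes, and the agent performs an \emph{audit}. The audit passes if there is one $\theta\in[0,1]^K$ such that, for all $k\le j$ and $r\in\{0,1\}^{\ell_k}$, the fraction of probes of monitor $k$ with reward string $r$ is within $j^{-1/2}$ of the probability of $r$ under $\gamma_k$ in the i.i.d.\ bandit $\theta$. A failed audit counts as an alarm.

\subsection{Performance in All Bandits}
\begin{theorem}[\bf Small Overhead and Few Lapses]\label{thm:main}
For every $K\ge2$ and $\epsilon>0$, there are $\rho$ and $j_0$ such that the resulting policy $\pi_\epsilon$ has the following properties.
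\begin{enumerate}[(i)]
\item $\Overhead(T;\pi_\epsilon)\le\epsilon$ for all $T\in\mathbb N$.
\item For every block policy $\gamma$ and $\delta\in(0,1)$, there is a constant $C'=C'(K,\epsilon,\gamma,\delta)$ such that, in every bandit,
\[
\E[\Lapses(T;\gamma,\delta)]\le C'\log^*T\qquad\text{for all }T\ge2 .
\]
\end{enumerate}
\end{theorem}

By (i), every bound on the expected regret of TS in stationary Bernoulli bandits holds for $\pi_\epsilon$ after adding $\epsilon$. This includes instance-dependent, worst-case, and Bayesian bounds. By Theorem~\ref{thm:lower}, the order $\log^*T$ in (ii) cannot be improved.

\subsection{Optimality in Time-Homogeneous Bandits}
We call a bandit \emph{time-homogeneous} if $\{R_{t+1}\}_{t\in\mathbb N}$ and $\{R_t\}_{t\in\mathbb N}$ have the same law. Such a bandit can be far from stationary. Let $V^*(T)$ be the largest expected reward that any policy earns in the given bandit over $T$ timesteps.

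\begin{theorem}[\bf Bayes-Optimal Average Reward]\label{thm:homog}
In every time-homogeneous bandit, the policy $\pi_\epsilon$ satisfies
\[
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[R_{t+1,A_t}]=\lim_{T\to\infty}\frac{V^*(T)}T .
\]
\end{theorem}

The theorem assumes no mixing, no Markov structure, and no independence across actions.

\begin{example}[\bf Modulated Bernoulli Bandits]
In \cite[Example 5]{lkv}, the mean of each action $a$ is redrawn from its prior with probability $q_a$ at each timestep. These bandits are time-homogeneous. They are stationary when every $q_a$ is $0$ or $1$, and then $\pi_\epsilon$ loses at most $\epsilon$ to TS. For all priors and all $q_a$, the same policy attains the long-run average reward of an optimal agent that knows them.
\end{example}

\subsection{A Threshold at the Lai--Robbins Constant}
Consider a variant with no vigilance and no audits, in which $\lambda_j=\rho w_j$ and $w_j$ is one plus the number of alarms before epoch $j$.

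\begin{theorem}[\bf Finitely Many Lapses]\label{thm:log}
For every $K\ge2$ and $\epsilon>0$, there are $\rho$ and $j_0$ such that this variant $\pi'_\epsilon$ satisfies $\Overhead(T;\pi'_\epsilon)\le\epsilon\ln T$ for all $T$. In every bandit, its expected total number of $(\gamma,\delta)$-lapses is bounded by a constant depending only on $K,\epsilon,\gamma,\delta$. In particular, \eqref{eq:noregret} holds almost surely for every block policy.
\end{theorem}

Thus Hannan consistency in all bandits is compatible with every leading constant above that of Lai and Robbins. By Theorem~\ref{thm:lower}(i), it is incompatible with that constant itself. The same threshold governs dynamic regret.

\begin{corollary}[\bf Dynamic Regret]\label{cor:dyn}
Suppose that rewards are independent given mean vectors $\{\theta_t\}$ with $\E\sum_{t=1}^{T}\|\theta_{t+1}-\theta_t\|_\infty=o(T)$. Under $\pi_\epsilon$, for each $\delta\in(0,1)$, only $O(\log^*T)$ epochs $j\le\log_2T$ have dynamic regret above $\delta2^j$. Under $\pi'_\epsilon$, the dynamic regret over the first $T$ timesteps is $o(T)$.
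\end{corollary}

\section{Conclusion}
In Bernoulli bandits, an agent can match TS to within $\epsilon$ in total whenever the bandit is stationary, be asymptotically optimal whenever it is time-homogeneous, and lapse only $O(\log^*T)$ times in expectation otherwise. No agent with bounded overhead guarantees a smaller order.

The guarantees in non-stationary bandits are asymptotic. The constants are large, and Theorem~\ref{thm:homog} gives no rate. Our lower bound covers exact consistency, but our construction needs $\epsilon>0$. We do not know whether Theorems~\ref{thm:main} and~\ref{thm:homog} hold with $\epsilon=0$.

\appendix
\section{Organization of the Appendix}
Section~\ref{app:ts} establishes two properties of TS. Sections~\ref{app:lower}--\ref{app:log} prove the four theorems in order, followed by the corollary.

The letter $C$ denotes constants that depend only on $K$ and may change from line to line. Besides the Chernoff, Hoeffding, and Azuma inequalities, we use the following standard facts.
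\begin{itemize}
\item $(u-v)^2/(2\max\{u,v\})\le\kl(u,v)\le(u-v)^2/(v(1-v))$.
\item $\Pr(\Bin(m,v)=s)\ge e^{-m\,\kl(s/m,v)}/(m+1)$ and $\Pr(\Bin(m,v)\le\lceil mv\rceil)\ge1/2$.
\item For any fixed gains in $[0,1]$ over $h$ rounds and $d$ arms, Exp3.P with confidence parameter $p$ has regret at most $5.15\sqrt{hd\ln(d/p)}$ with probability at least $1-p$. Exp3 has expected regret at most $\sqrt{2hd\ln d}$ \cite[Chapter 3]{bcb}.
\end{itemize}

\section{Two Properties of Thompson Sampling}\label{app:ts}
In the i.i.d.\ bandit $\theta$, we may generate rewards by giving each action $a$ an infinite tape of independent $\mathrm{Bernoulli}(\theta_a)$ entries, read in order. Let $S_a(n)$ be the sum of the first $n$ entries. Let $N_a(T)$ be the number of times TS selects $a$ in its first $T$ steps, which we call its \emph{count}. At count $n$, the posterior sample of $a$ exceeds $y$ with probability
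\begin{equation}\label{eq:beta}
G_a(n,y)=\sum_{s=0}^{S_a(n)}\binom{n+1}{s}y^s(1-y)^{n+1-s}.
\end{equation}
The first lemma follows the argument of Agrawal and Goyal \cite{ag}. We include it because we need its dependence on $\theta$.

\begin{lemma}[\bf TS Does Not Explore Too Much]\label{lem:count}
Let $T\ge2$, $0<\eta\le\Delta_b/3$, $x=\theta_b+\eta$, $y=\theta^*-\eta$, and $n_0=\lceil\ln T/\kl(x,y)\rceil$. Then $\E[(N_b(T)-n_0)^+]\le48\,\theta^*/\eta^3$.
\end{lemma}
\begin{proof}
A selection of $b$ at a count $n\ge n_0$ is of one of three kinds. In the first, $S_b(n)>nx$. The expected number of these is at most $\sum_{n\ge1}e^{-n\eta^2/(2\theta^*)}\le2\theta^*/\eta^2$.

In the second, $S_b(n)\le nx$ and the sample of $b$ exceeds $y$. Here $G_b(n,y)\le e^{-n\,\kl(x,y)}\le1/T$, so the expected number is at most one.

In the third, all samples are at most $y$. Let $*$ be a best action and write $G_n=G_*(n,y)$. At a step where $*$ has count $n$, the conditional probability that all samples are at most $y$ is at most $(1-G_n)/G_n$ times the conditional probability that $*$ is selected. The expected number of such steps is therefore at most $\sum_{n\ge0}\E[(1-G_n)/G_n]$.

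On $\{S_*(n)=s\}$ with $s\le ny$, use $G_n\ge(1-y)\Pr(\Bin(n,y)=s)$. These values of $s$ contribute to the $n$th term at most
\[
\frac1{1-y}\sum_{s\le ny}\Big(\frac{\theta^*}y\Big)^s\Big(\frac{1-\theta^*}{1-y}\Big)^{n-s}
\le\frac{\theta^*}{\eta}\,e^{-n\eta^2/(2\theta^*)},
\]
by summing the geometric series downward from $s=ny$.

On $\{S_*(n)>ny\}$, the median bound gives $G_n\ge(1-y)/2\ge\eta/2$. Moreover,
\[
\E[1-G_n]\le\Pr\big(\Bin(n,y)\ge S_*(n)\big)\le2e^{-n\eta^2/(8\theta^*)},
\]
where the binomial is independent of the tape and we compare both variables with $n(y+\eta/2)$. The $n$th term is thus at most $5\eta^{-1}e^{-n\eta^2/(8\theta^*)}$. Since $\eta^2\le\theta^*$, these terms sum to at most $45\theta^*/\eta^3$.
\end{proof}

Taking $\eta=\Delta_b/3$ gives, for all $\theta$ with $\Delta_b>0$ and all $T\ge2$,
\begin{equation}\label{eq:crude}
\E[N_b(T)]\le C\ln T/\Delta_b^3 .
\end{equation}
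For fixed $\theta\in(0,1)^K$ and large $T$, taking $\eta=(\ln T)^{-1/4}$ gives
\begin{equation}\label{eq:sharp}
\E[N_b(T)]\le\ln T/\kl(\theta_b,\theta^*)+O\big((\ln T)^{3/4}\big).
\end{equation}

\begin{lemma}[\bf TS Keeps Returning to Every Action]\label{lem:return}
Suppose that $\kappa=1-\theta^*>0$ and $\Delta=\Delta_b>0$. For $0<\alpha\le\kappa/4$ and $J\in\mathbb N_0$, let
\[
Z_b=\max_{0\le m\le J}\big\{\alpha m-\big(N_b(2^J)-N_b(2^{J-m})\big)\big\}.
\]
Then $\Delta\,\E[Z_b]\le C\alpha/\kappa^2$.
\end{lemma}
\begin{proof}
Since $0\le Z_b\le\alpha J$, we may assume that $J\Delta\kappa^2$ exceeds a large constant. Then $J$ is large, $\Delta\ge1/J$, and $\kappa\ge J^{-1/2}$. Set
\[
T=2^J,\quad D=\frac{\Delta^2}{\theta^*},\quad n_1=\Big\lfloor\frac{\kappa J}{100D}\Big\rfloor,\quad T_0=\big\lfloor e^{\kappa J/10^4}\big\rfloor,\quad\zeta=J^{-6},\quad g_n=G_b(n,\theta^*).
\]
Note that $J^{-2}\le D\le1$, that $n_1\le J^3$, and that $T_0$ grows faster than any power of $J$. Let $Y_t$ be the largest sample at step $t$ among the actions other than $b$.

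\emph{Step 1.} We show that the following hold on an event $\mathcal G$ with $\Pr(\mathcal G^c)\le C/(J\Delta\kappa)$:
\begin{enumerate}[(a)]
\item $N_b(T_0)\le n_1$ and $N_b(T)\le J^5$;
\item $g_n>T^{-1/2}$ for all $n\le n_1$;
\item $Y_t\ge\theta^*-\zeta$ for all $T_0\le t<T$, and $Y_t>\theta^*+\zeta$ for at most $T/4$ steps $t<T$.
\end{enumerate}

For (a), apply Lemma~\ref{lem:count} at horizon $T_0$ with $\eta=\Delta/3$. Then $n_0\le\lceil18\ln T_0/D\rceil\le n_1/2$. Markov's inequality gives
\[
\Pr(N_b(T_0)>n_1)\le\frac{C}{\Delta Dn_1}\le\frac C{J\Delta\kappa}.
\]
By \eqref{eq:crude}, $\Pr(N_b(T)>J^5)\le C/J$.

For (b), except with probability $n_1e^{-\kappa J/200}\le1/J$, we have $S_b(n)\ge n\theta_b-\sqrt{n\theta^*\kappa J/100}$ for all $n\le n_1$. If $S_b(n)\ge(n+1)\theta^*$, then $g_n\ge1/2$. Otherwise, the last term of \eqref{eq:beta} gives
\[
\ln\frac1{(n+2)g_n}\le\frac{\big((n+1)\theta^*-S_b(n)\big)^2}{(n+1)\theta^*\kappa}
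\le\frac3\kappa+\frac{3nD}\kappa+\frac{3J}{100}\le3\sqrt J+0.06J .
\]
For large $J$, this implies $g_n>2^{-J/2}$.

For (c), we use Hoeffding's inequality on the tapes and on \eqref{eq:beta}. Except with probability $CTe^{-J^2/C}\le1/J$, every sample drawn before step $T$ from an action with count at least $J^{14}$ is within $\zeta/2$ of that action's mean. Whenever $Y_t>\theta^*+\zeta$, the selected action must then have count below $J^{14}$. This happens at most $KJ^{14}\le T/4$ times.

Finally, by \eqref{eq:crude}, except with probability $CJ\zeta^{-3}/T_0\le1/J$, actions with gap above $\zeta/2$ account for at most half of the first $T_0$ steps. Some action with gap at most $\zeta/2$ then has count at least $T_0/(2K)\ge J^{14}$ from step $T_0$ on. It is not $b$, and its samples are at least $\theta^*-\zeta$.

\emph{Step 2.} From \eqref{eq:beta}, we have $g_0=\kappa$ and $g_{n+1}\ge\kappa g_n$. Comparing \eqref{eq:beta} term by term, and using $(J^5+1)\zeta/\kappa\le1/2$, we also have
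\begin{equation}\label{eq:ratio}
G_b(n,\theta^*-\zeta)\le2g_n\quad\text{and}\quad G_b(n,\theta^*+\zeta)\ge g_n/2\qquad\text{for }n\le J^5 .
\end{equation}
Fix $1\le m\le J$. Let $\tau=2^{m/2}/T\le T^{-1/2}$ and $H_m=\{N_b(T)-N_b(2^{J-m})<\alpha m\}$.

Let $B_m$ be the event that, at some step $t<2^{J-m}$, action $b$ has a count $n\le J^5$ with $g_n\le\tau$ and yet its sample is at least $\theta^*-\zeta$. By \eqref{eq:ratio}, $\Pr(B_m)\le2^{J-m}\cdot2\tau=2\cdot2^{-m/2}$.

On $\mathcal G\setminus B_m$, every selection of $b$ before step $2^{J-m}$ occurs at a count $n$ with $g_n>\tau$. This follows from (a) and (b) before step $T_0$, and from (c) afterwards. Hence $g_{N_b(2^{J-m})}\ge\kappa\tau$. Since $\alpha\log_2(1/\kappa)\le1/4$, on $(\mathcal G\cap H_m)\setminus B_m$ we obtain
\[
g_{N_b(t)}\ge\kappa^{1+\alpha m}\tau\ge2p\quad\text{for }T/2\le t<T,\qquad\text{where }p=\frac{\kappa2^{m/4}}{2T}.
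\]

Call a step $t\in[T/2,T)$ \emph{eligible} if $N_b(t)\le J^5$, $g_{N_b(t)}\ge2p$, and $Y_t\le\theta^*+\zeta$. Reveal the sample of $b$ last at each step. By \eqref{eq:ratio}, $b$ is selected with conditional probability at least $p$ at an eligible step. The expected number of eligible steps preceded by fewer than $m$ such selections is therefore at most $m/p$.

On $(\mathcal G\cap H_m)\setminus B_m$, there are at least $T/4$ eligible steps and fewer than $m$ such selections. Markov's inequality yields
\[
\Pr(\mathcal G\cap H_m)\le2\cdot2^{-m/2}+8m2^{-m/4}/\kappa .
\]
Consequently,
\[
\E[Z_b]\le\alpha J\,\Pr(\mathcal G^c)+\sum_{m=1}^J\alpha m\,\Pr(\mathcal G\cap H_m)\le\frac{C\alpha}{\Delta\kappa}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We combine the change of measure of \cite{lr} with a pigeonhole argument like that of \cite{gm}. The point is that an optimal policy must eventually return to the minimal exploration rate, whatever it saw early on.

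Let $\theta=(1/2,2/5,\dots,2/5)$, $d=\kl(2/5,1/2)$, and $x=\ln T$. Let $Q_a$ be the number of times $\pi$ selects $a$ in the first $T$ timesteps. Set $Q=\sum_{a\ge2}Q_a$ and $\phi(T)=\Pr_\theta(Q>Kx/d)$.

\paragraph{Step 1: $\phi(T)\to0$, and $\phi(T)=O(x^{-1/4})$ if the overhead is bounded.}
Suppose first that the overhead is bounded. Fix $a\ge2$ and let $\eta=x^{-1/3}$. Obtain $\theta'$ from $\theta$ by raising $\theta_a$ to $1/2+\eta$. Put $d'=\kl(2/5,1/2+\eta)$ and
\[
h=\lfloor(x-2x^{2/3})/d'\rfloor=x/d-O(x^{2/3}).
\]
By \eqref{eq:crude},
\[
\Pr_{\theta'}(Q_a\le h)\le\frac{\Regret_{\theta'}(T;\pi)}{\eta(T-h)}=O(x^2/T).
\]
Let $\Lambda_i$ be the log-likelihood ratio of $\theta$ to $\theta'$ for the first $i$ entries of tape $a$. Under $\theta$, its increments are i.i.d.\ with mean $d'$ and bounded variance. A change of measure and Kolmogorov's inequality give
\[
\Pr_\theta(Q_a\le h)\le e^{hd'+x^{2/3}}\,\Pr_{\theta'}(Q_a\le h)+\Pr_\theta\Big(\max_{i\le h}\Lambda_i>hd'+x^{2/3}\Big)=O(x^{-1/3}).
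\]
Thus $\E_\theta[(x/d-Q_a)^+]=O(x^{2/3})$. On the other hand, \eqref{eq:sharp} and bounded overhead give $\E_\theta[Q]\le(K-1)x/d+O(x^{3/4})$. Together these imply $\E_\theta[(Q-(K-1)x/d)^+]=O(x^{3/4})$, and so $\phi(T)=O(x^{-1/4})$.

If $\pi$ is only Lai--Robbins optimal, keep $\eta$ small and fixed. Its regret under $\theta'$ is $O(x)$, so the same argument gives $\E_\theta[(x/d-Q_a)^+]\le(O(\eta)+o(1))x$. Since $\eta$ is arbitrary and $\E_\theta[Q]\le(K-1+o(1))x/d$, we get $\phi(T)\to0$.

\paragraph{Step 2: the bandit.}
We choose epochs $e_1<e_2<\cdots$ inductively. Let $\nu_r$ be the bandit with independent rewards and means $\theta$, except that action $2$ has mean $4/5$ during epochs $e_1,\dots,e_r$. Each selection of action $2$ in those epochs multiplies the likelihood ratio of $\nu_r$ to $\theta$ by either $2$ or $1/3$.

Given $\nu_r$, let $s=2^{e_r+1}$, with $e_0=0$. Let $J$ be the least even integer with $J\ge2s$ and $2^s\phi(2^J)\le1/2$. Put $B=K\ln2/d$. The likelihood ratio is at most $2^s$. So under $\nu_r$, with probability at least $1/2$, action $2$ is selected at most $BJ$ times before timestep $2^J$.

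On that event, at least half of the epochs $J/2,\dots,J-1$ contain at most $4B$ selections of action $2$. One of these epochs therefore has this property with probability at least $1/4$ under $\nu_r$. Call it $e_{r+1}$. Under $\nu_{r+1}$, it has the property with probability at least $c_0=3^{-4B}/4$.

Let $\nu$ be the bandit in which all the epochs $e_r$ are modified. It agrees with $\nu_r$ through epoch $e_r$. Since $e_{r+1}\ge2^{e_r+1}$, its means change $O(\log^*T)$ times by timestep $T$.

\paragraph{Step 3: the conclusions.}
Let $T=2^{e_r+1}$. With probability at least $c_0$, the selected action has mean at least $3/10$ below that of action $2$ at all but $4B$ timesteps of epoch $e_r$. This gives linear dynamic regret at horizon $T$. By Azuma's inequality, it also gives a $(\gamma,1/4)$-lapse with probability at least $c_0-o(1)$.

On the same event, the means of the selected actions sum to at most $(1/2+o(1))T$ over the first $T$ timesteps, while those of action $2$ sum to at least $3T/5$. Azuma's inequality completes (i).

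If the overhead is bounded, Step 1 gives $e_{r+1}\le J=O(16^s)$ with $s=2^{e_r+1}$. Hence $\log^*e_{r+1}\le\log^*e_r+3$ for large $r$. At least $\frac13\log^*T-O(1)$ of the epochs $e_r$ thus end by timestep $T$, which proves (ii).\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We take $j_0\ge K$ large enough that, for all $j\ge j_0$, each window has at least $j$ cells, $2^{j/10}\ge10j$, and the estimates of Lemma~\ref{lem:null} hold.

Let $\mathcal F_j$ be the agent's information at the end of the first window of epoch $j$, before the cells and coins are drawn. Let $L_j$ be the number of timesteps spent on probes in epoch $j$. Each window contains at most $j^2$ of them, so $L_j\le2j^5$.

In an i.i.d.\ bandit, we let base steps and probes read from the tapes of Section~\ref{app:ts}, and let Exp3.P read from separate tapes. This does not change the law of the agent's experience. The simulated copy receives each tape in order, so its run is an initial segment of an ordinary run of TS on these tapes. We write $N_a(\cdot)$ for the counts of that full run. Each step of the copy consumes a different reward, so the copy has made at most $t$ steps after $t$ timesteps.

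\begin{lemma}[\bf One Epoch of an I.I.D.\ Bandit]\label{lem:null}
For every $\theta$, every $j\ge j_0$, and every rule for choosing intensities, the following hold.
\begin{enumerate}[(a)]
\item The probability that $|\mu_j-\theta^*|>j^{-2}$ or that an alarm is raised in epoch $j$ is at most $2^{-0.9j}$.
\item The expected regret incurred by Exp3.P in epoch $j$ is at most $2^{-0.3j}$.
\item On $\{|\mu_j-\theta^*|\le j^{-2}\}$, we have $\E[L_j\mid\mathcal F_j]\le C\lambda_j$. If also $\lambda_j\le1$, then $\E[L_j^4\mid\mathcal F_j]\le C\lambda_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:crude} and Markov's inequality, except with probability $Cj^{16}2^{-j}$, TS selects actions with gap above $j^{-3}$ at most $n/j^3$ times in its first $2^{j+1}$ steps. By Azuma's inequality, except with probability $2Me^{-2n/j^6}$, the reward in each window is within $n/j^3$ of the sum of the means of the selected actions.

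On these two events, every window up to and including the first alarm has average reward within $3j^{-3}+j^2/n\le j^{-2}$ of $\theta^*$. In particular, $|\mu_j-\theta^*|\le j^{-2}$, and no window average triggers an alarm.

Now condition on $\mathcal F_j$ with $|\mu_j-\theta^*|\le j^{-2}$, and on the cells, blocks, and coins. An increment of the score of monitor $k$ lies in an interval of length one and has conditional mean at most $j^{-2}-1/k\le-1/(2k)$. By Hoeffding's lemma, $\exp(4\cdot\text{score}/k)$ is a supermartingale during each waking period. Each of the at most $jM$ waking periods thus reaches score $j^2$ with probability at most $e^{-4j}$.

The probe outcomes of each monitor are i.i.d., so an audit fails with probability at most $2j2^je^{-2(M-1)/j}$. Adding these bounds proves (a).

Exp3.P has a best fixed action among its arms. Its expected regret is therefore at most $Cj^{3/2}\sqrt n$ per window and at most $Cj^32^{j/2}$ per epoch. Multiplying by the probability of an alarm proves (b).

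For (c), Hoeffding's inequality shows that a waking period of monitor $k$ lasts more than $u$ windows with probability at most $e^{-u/(2k^2)}$. Since $\ell_k\le k$, the number of timesteps it uses has $L^4$ norm at most $Ck^3$.

Let $\xi_k$ be the number of heads for monitor $k$. It is binomial with mean at most $2^{-k}\lambda_j$, so $\E[L_j\mid\mathcal F_j]\le C\sum_kk^32^{-k}\lambda_j$. If $\lambda_j\le1$, then $\E[\xi_k^4\mid\mathcal F_j]\le15\cdot2^{-k}\lambda_j$. Applying Minkowski's inequality, first given the coins and then over the coins, we get
\[
\E[L_j^4\mid\mathcal F_j]^{1/4}\le C\sum_kk^3(2^{-k}\lambda_j)^{1/4}\le C\lambda_j^{1/4}.\qedhere
\]
\end{proof}

\begin{lemma}[\bf One Epoch of an Arbitrary Bandit]\label{lem:epoch}
Fix a deterministic reward sequence, a block policy $\gamma$, a number $\delta\in(0,1)$, and an index $k\ge8/\delta$ with $\gamma_k=\gamma$. Let $\beta_j=\exp(-2^{-k-2}\delta\lambda_j)$. There is $j_1$, depending only on $k,\delta,j_0$, such that for each $j\ge j_1$ there is an event $U_j\in\mathcal F_j$, on which $1-\mu_j\ge\delta/2$, satisfying
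\begin{align*}
\Pr(\text{epoch $j$ is a $(\gamma,\delta)$-lapse}\mid\mathcal F_j)&\le\beta_j\1_{U_j}+2^{-j},\\
\Pr(\text{an alarm is raised in epoch $j$}\mid\mathcal F_j)&\ge(1-\beta_j-2^{-j})\1_{U_j}.
\end{align*}
\end{lemma}
\begin{proof}
Let $v_i$ be the average reward of $\gamma$ in window $i$. Let $U_j$ be the event that
\[
\sum_{i=2}^u(v_i-\mu_j)\ge\tfrac34\delta M\quad\text{for some }u\le M,
\]
and let $\sigma$ be the least such $u$. Both are determined by $\mathcal F_j$. On $U_j$, we have $1-\mu_j\ge\frac34\delta$.

\emph{A lapse requires a missed alarm.} In every window that precedes the one ending in an alarm, or in every window if there is none, the agent's average reward is at least $\mu_j-1/j$. For large $j$, except with probability $M4^{-j}$, its average in every window $i$ played by Exp3.P is at least $v_i-1/j$.

The first window, the alarm window, and a final partial window each add at most $n$ to the sum that defines a lapse. Also $\delta M-3-M/j\ge\frac34\delta M$ for large $j$. Outside the exceptional event, a lapse therefore implies that $U_j$ holds and that no alarm is raised by the end of window $\sigma$.

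\emph{A missed alarm is unlikely.} Work on $U_j$. Let $X_i$ be the average reward of $\gamma$ on the block selected for monitor $k$ in window $i$, whether or not the probe is made. Given $\mathcal F_j$, the $X_i$ are independent with means $v_i$, and they are independent of the coins. Let
\[
W_u=\sum_{i=2}^u(X_i-\mu_j-1/k),\qquad W_1=0 .
\]
Its conditional mean at $u=\sigma$ is at least $\frac58\delta M$. So $W_\sigma\ge\delta M/2$ except with probability $e^{-\delta^2M/32}$.

Suppose that $W_\sigma\ge\delta M/2$. For each integer $z\in[0,\delta M/4]$, let $u(z)<\sigma$ be the last index $u\le\sigma$ with $W_u\le z$. The increments of $W$ are less than one, so $z-1<W_{u(z)}\le z$. The indices $u(z)$ are thus distinct, and there are at least $\delta M/4$ of them.

Suppose that the coin of monitor $k$ shows heads in some window $u(z)+1$. Unless an alarm intervenes, the monitor begins that window awake with a nonnegative score. After each window $i$ with $u(z)<i\le\sigma$, its score is then at least $W_i-W_{u(z)}>0$. By the end of window $\sigma$, its score is at least $\delta M/4\ge j^2$. In either case, an alarm is raised by the end of window $\sigma$.

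All of these coins show tails with probability at most $\beta_j$. Finally, $M4^{-j}+e^{-\delta^2M/32}\le2^{-j}$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $\theta$ and $T$. Let $\kappa=1-\theta^*$ and $J=\lfloor\log_2T\rfloor$. We separate the probes that TS will repay from a remainder with small total cost. Let $L_j'=L_j$ if epoch $j\ge j_0$ is ordinary and $|\mu_j-\theta^*|\le j^{-2}\le\kappa$. Let $L'_j=0$ for all other integers $j$, and put $L_j''=L_j-L_j'$ for $j\ge j_0$.

\emph{The remainder.} An alarm in epoch $j$ leads to at most $\sum_{i\le2^{j/10}}2i^5\le2\cdot2^{0.6j}$ probe timesteps in vigilant epochs. If $|\mu_j-\theta^*|\le j^{-2}$ and $\kappa<j^{-2}$, then $1-\mu_j\le2j^{-2}$, so an ordinary epoch has $\lambda_j\le2j^{-2}$. By Lemma~\ref{lem:null}, the sum of $\E[\sum_jL_j'']$ and the total expected regret of Exp3.P is at most
\begin{equation}\label{eq:rem}
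\sum_{j\ge j_0}\Big[(2\cdot2^{0.6j}+2j^5)2^{-0.9j}+Cj^{-2}+2^{-0.3j}\Big]\le\frac C{j_0}.
\end{equation}

\emph{The amount borrowed.} Suppose that $\kappa>0$, and let $\alpha=\rho^{1/4}\kappa^2$. Whenever $L_j'\ne0$, we have $\lambda_j\le\rho(2\kappa)^8$. By Lemma~\ref{lem:null}(c), the conditional mean and fourth moment of $L_j'$ given the earlier epochs are at most $B=C\rho\kappa^8$. For small $\rho$, we have $B\le\alpha/4$ and $\alpha\le\kappa/4$.

Let $\Sigma_m=\sum_{J-m<j\le J}L_j'$. Then $\Sigma_m\le mB+\mathcal M_m$, where $\mathcal M_m$ is a sum of $m$ martingale differences. Burkholder's inequality gives $\E[\mathcal M_m^4]\le Cm^2B$. If $h$ is a power of two and $h/2<m\le h$, then $\Sigma_m-\alpha m\le\mathcal M_h-\alpha h/4$. Using $(w-z)^+\le w^4/z^3$ for $z>0$, we get
\begin{equation}\label{eq:max}
\E\Big[\sup_{m\ge1}(\Sigma_m-\alpha m)^+\Big]\le\sum_{h\in\{1,2,4,\dots\}}\frac{Ch^2B}{(\alpha h)^3}\le C\rho^{1/4}.
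\end{equation}

\emph{Repayment.} Fix $b$ with $\Delta_b>0$. Let $P_b$ be the number of entries read from tape $b$ in the first $T$ timesteps. Among these timesteps, let the last base step that executes $b$ be timestep $u-1$, with $u=0$ if there is none. The queue of $b$ is empty after that step, so at most $N_b(u)$ entries have been read by then. All later entries are read by probes.

Let $m$ be the largest integer in $[0,J]$ with $2^{J-m}\ge u$, and let $m=0$ if there is none. Those later probes lie in epochs $J-m-1,\dots,J$. Also $N_b(T)-N_b(u)\ge N_b(2^J)-N_b(2^{J-m})$. Hence
\begin{align*}
P_b-N_b(T)&\le\sum_jL_j''+\Sigma_{m+2}-\big(N_b(2^J)-N_b(2^{J-m})\big)\\
&\le\sum_jL_j''+\sup_{m'\ge1}(\Sigma_{m'}-\alpha m')^++2\alpha+Z_b .
\end{align*}
If $\kappa=0$, then every $L'_j$ vanishes and $P_b-N_b(T)\le\sum_jL''_j$.

The regret of $\pi_\epsilon$ is $\sum_b\Delta_b\E[P_b]$ plus that of Exp3.P. The regret of TS is $\sum_b\Delta_b\E[N_b(T)]$. By \eqref{eq:rem}, \eqref{eq:max}, and Lemma~\ref{lem:return}, their difference is at most $C(\rho^{1/4}+1/j_0)$. This is at most $\epsilon$ for suitable $\rho$ and $j_0$, which depend on neither $\theta$ nor $T$.
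\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Condition on the reward sequence and apply Lemma~\ref{lem:epoch}. Call epoch $j$ \emph{exposed} if it is ordinary and $U_j$ holds. Vigilant epochs have $\beta_j=0$. The expected number of lapses among epochs $j\le J$ is therefore at most $j_1+2$ plus the expected number of exposed epochs in $[j_1,J]$.

An exposed epoch has $\lambda_j\ge\rho(\delta/2)^8$. After increasing $j_1$, it thus raises an alarm with conditional probability at least some $c=c(\rho,k,\delta)>0$. The expected number of exposed epochs is at most $1/c$ times the expected number of alarms in ordinary epochs.

If ordinary epochs $i<i'<i''$ all raise alarms, then $i'>2^{i/10}\ge10i$, and so $i''>2^i$. There are therefore at most $2\log^*J+2$ such alarms through epoch $J$.
\end{proof}

\section{Proof of Theorem~\ref{thm:homog}}
Because an agent can restart, time-homogeneity makes $V^*$ superadditive. Hence $V^*(T)/T$ converges. For each power of two $\ell$, some block policy earns $V^*(\ell)$ in expectation on every block. It thus suffices to show that, for every block policy $\gamma$,
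\begin{equation}\label{eq:goal}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\big[R_{t+1,A_t^\gamma}-R_{t+1,A_t}\big]\le0 .
\end{equation}
By the ergodic decomposition and Fatou's lemma, we may assume that $\{R_t\}$ is ergodic.

If the bandit offers the same experience as an i.i.d.\ bandit, then \eqref{eq:goal} follows from Theorem~\ref{thm:main}(i) and \eqref{eq:crude}. Suppose that it does not. We claim that almost surely only finitely many audits pass.

Apply the ergodic theorem to the $\ell_k$-step shift. The fraction of blocks of $\gamma_k$ in epoch $j$ with reward string $r$ converges almost surely, as $j\to\infty$, to a limit $f_k(r)$. Given the rewards, the blocks selected for monitor $k$ are independent and uniform within their windows. By Hoeffding's inequality and the Borel--Cantelli lemma, the corresponding fraction among the selected blocks also converges to $f_k(r)$.

Suppose that infinitely many audits pass. By compactness, there is then a $\theta$ such that every $f_k(r)$ equals the probability of $r$ under $\gamma_k$ in the i.i.d.\ bandit $\theta$.

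Fix actions $a_1,\dots,a_m$ and a string $r\in\{0,1\}^m$, and let $p=\prod_i\theta_{a_i}^{r_i}(1-\theta_{a_i})^{1-r_i}$. For a power of two $\ell\ge m$ and an offset $o\le\ell-m$, some block policy of length $\ell$ plays $a_1,\dots,a_m$ starting at offset $o$. So the event $(R_{t+1,a_1},\dots,R_{t+m,a_m})=r$ has limiting frequency $p$ among the timesteps $t\equiv o\pmod\ell$. Its frequency among all timesteps is thus within $m/\ell$ of $p$. Since $\ell$ is arbitrary, that frequency equals $p$.

By ergodicity, the frequency almost surely equals $\Pr((R_{1,a_1},\dots,R_{m,a_m})=r)$. Every fixed action sequence therefore yields the same law of rewards as in the i.i.d.\ bandit $\theta$. By \cite[Lemma 1]{lkv}, so does every policy. This contradiction proves the claim.

Almost surely, then, every sufficiently late vigilant epoch raises an alarm and makes the next epoch vigilant. So either all late epochs are vigilant, or only finitely many alarms are raised. In the second case, Lemma~\ref{lem:epoch} and L\'evy's conditional Borel--Cantelli lemma show that only finitely many epochs are exposed.

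In both cases, the conditional lapse probabilities in Lemma~\ref{lem:epoch} have a finite sum. The same Borel--Cantelli lemma shows that there are finitely many $(\gamma,\delta)$-lapses, for each rational $\delta$. Hence \eqref{eq:noregret} holds almost surely, and Fatou's lemma gives \eqref{eq:goal}.\qed

\section{Proofs of Theorem~\ref{thm:log} and Corollary~\ref{cor:dyn}}\label{app:log}
\begin{proof}[Proof of Theorem~\ref{thm:log}]
Lemmas~\ref{lem:null} and~\ref{lem:epoch} apply to this variant. In an i.i.d.\ bandit, Lemma~\ref{lem:null}(a) gives $\E[w_j]\le2$, and hence $\E[L_j]\le C\rho+2j^52^{-0.9j}$.

The base steps execute each action $b$ at most $N_b(T)$ times. The overhead is therefore at most the expected number of probe timesteps plus the regret of Exp3.P. It is zero for $T\le2^{j_0}$ and at most $C\rho\ln T+C/j_0$ afterwards. This is at most $\epsilon\ln T$ for suitable parameters.

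In an arbitrary bandit, condition on the rewards. Then $\beta_j=e^{-cw_j}$ with $c=2^{-k-2}\delta\rho$. For large $j$, an epoch in which $U_j$ holds raises an alarm, and so increases $w_j$, with conditional probability at least $c'=(1-e^{-c})/2$. For each $w$, the expected number of such epochs with $w_j=w$ is thus at most $1/c'$. By Lemma~\ref{lem:epoch}, after increasing $j_1$, the expected number of lapses is at most $j_1+2+\sum_{w\ge1}e^{-cw}/c'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dyn}]
As in \cite{bgz}, restart Exp3 every $\ell$ timesteps, where $\ell$ is a power of two. Within a block, the best fixed action trails the dynamic benchmark by at most $2\ell$ times the variation of the means in that block. So restarted Exp3 has dynamic regret at most $2^j(\sqrt{2K\ln K/\ell}+o(1))$ in epoch $j$. For large $\ell$, this is below $\delta2^j/3$ in all late epochs.

We may reuse the same random seed in every block without changing the expected reward. The resulting policy is a mixture of the finitely many block policies of length $\ell$. In each late epoch, one of them, say $\gamma$, thus has dynamic regret below $\delta2^j/3$.

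If the agent's dynamic regret in that epoch exceeds $\delta2^j$, then $\gamma$ earns at least $2\delta2^j/3$ more than the agent in expectation. The epoch is then a $(\gamma,\delta/3)$-lapse with probability at least $\delta/3$.

Summing over the block policies of length $\ell$, Theorem~\ref{thm:main} bounds the number of such epochs by $O(\log^*T)$ for $\pi_\epsilon$. Theorem~\ref{thm:log} bounds it by a constant for $\pi'_\epsilon$. Since $\delta$ is arbitrary and dynamic regret is nondecreasing in the horizon, $\pi'_\epsilon$ has dynamic regret $o(T)$.
\end{proof}

\end{document}
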